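# Delay Lines as Memory: The Competitive Ratio of Antimonotone Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

In caching with delayed hits, an extra cache hit can increase the total latency. Manohar and Williams removed this anomaly with the *antimonotone* model, in which hits are also sent to the backing store and any returning item may be cached. We ask how well online algorithms can do in this model. Let $Z\ge2$ be the delay, $k$ the offline cache size and $K$ the online cache size. Competitive ratios allow an additive constant, and the adversary is oblivious.

*(1) A sharp threshold.* With equal caches and $Z\ge 3$, no online algorithm has a finite ratio, even with randomization. For $k\ge2$, a finite ratio is possible exactly when $K\ge k+Z-2$.

*(2) Tight bounds from the threshold on.* For $K\ge k+Z-2$, the optimal ratio is $\Theta\big(1+\frac{kZ}{K-k+2}\big)$ for deterministic algorithms and $\Theta\big(1+Z\log(1+\frac{k}{K-k+2})\big)$ for randomized ones. For $K\ge k+Z-1$, the same bounds are tight in the ordinary delayed hits model.

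*(3) The one-slot exception.* For $k=1$, two online slots always suffice. The optimal deterministic ratio for $2\le K\le Z-2$ is $\Theta(1+(Z-K)^2/K)$.

## 1 Introduction

A cache holds $k$ items close to a client, so that requests for them need not wait for a slow backing store. When a fetch takes $Z$ timesteps, further requests for an item can arrive while it is on its way. These requests wait only for the rest of the fetch, and are called *delayed hits* [ASWB20].

Manohar and Williams [MW20] found that latency behaves strangely in this setting. A miss starts a fetch that later requests can share, so turning a miss into a hit can make the total latency worse. They proposed a repair: start a fetch on every request, hit or miss. In the resulting *antimonotone* model, extra hits never hurt.

It is natural to expect online caching to become easier once the anomaly is gone. But the repair has a side effect. Suppose that $Z=100$ and the client cycles through the items $1,\dots,100$. Each fetch comes back just before its item is requested again. A cache with a single slot can admit the item, serve a hit, and thereby send the item around once more. After the first pass it never misses. The link to the backing store is holding the other 99 items, like the delay-line memory of an early computer.

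An offline algorithm knows which items it can safely leave in this delay line. An online algorithm has to guess. In this paper we ask whether an online algorithm can be competitive in the antimonotone model at all, and how much memory it needs.

### 1.1 Our results

We compare an online algorithm with $K\ge1$ slots to the optimal offline algorithm with $k\ge1$ slots, both in the antimonotone model. We write $\alpha_{\rm det}$ and $\alpha_{\rm rand}$ for the best deterministic and randomized competitive ratios. Throughout, $Z\ge 2$, and asymptotic notation hides only absolute constants.

**A sharp threshold.** Our first result says exactly when a competitive algorithm exists.

**Theorem 1.** *Each of $\alpha_{\rm det}$ and $\alpha_{\rm rand}$ is finite if and only if*
$$K\ \ge\ \begin{cases}k+Z-2&\text{if }k\ge2,\\ \min\{2,Z-1\}&\text{if }k=1.\end{cases}$$
*In particular, both are infinite when $K=k$ and $Z\ge3$.*

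For $k\ge2$, the idea is that an offline algorithm can keep $k+Z-2$ items circulating with $k-1$ slots. Its last slot lets it answer an unpredictable request for any of them. We prove the impossibility in Section 3. Finiteness follows from the next two theorems.

**Tight bounds from the threshold on.** Once $K$ reaches $k+Z-2$, we determine both ratios.

**Theorem 2.** *Let $K\ge k+Z-2$ and $D:=K-k+2$. Then*
$$\alpha_{\rm det}=\Theta\Big(1+\frac{kZ}{D}\Big),\qquad \alpha_{\rm rand}=\Theta\Big(1+Z\log\Big(1+\frac kD\Big)\Big).$$

For $k\ge2$, a single slot therefore takes the deterministic ratio from infinity to $\Theta(k)$, with no dependence on $Z$.

The upper bounds rest on two ideas. First, a burst of requests for one item is expensive for the online algorithm, but it also pushes other items out of the delay line, and the offline algorithm must pay for that loss. Second, an online algorithm can gain one slot by leaving out the item that is about to return. The proof is in Section 4.

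**The one-slot exception.** When $k=1$, the ratio is finite far below $K=k+Z-2$.

**Theorem 3.** *If $k=1$ and $2\le K\le Z-2$, then $\alpha_{\rm det}=\Theta\big(1+(Z-K)^2/K\big)$.*

The reason is that a single slot cannot create new runs of equal items in the delay line without missing. The proof is in Section 5.

Theorems 1–3 determine $\alpha_{\rm det}$ up to a constant factor for all parameters. They do the same for $\alpha_{\rm rand}$, except in the range of Theorem 3, where we do not have matching randomized bounds.

**Ordinary delayed hits.** With one more slot, our algorithms make no use of the fetches started by hits. This gives results for the ordinary model, where hits start no fetch.

**Theorem 4.** *The following hold whether or not delayed hits start their own fetches in the ordinary model.*

1. *For $K\ge k+Z-1$, the optimal competitive ratios in the ordinary model have the orders given in Theorem 2. The upper bounds hold even against the antimonotone optimum.*
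2. *Every antimonotone algorithm with $k$ slots can be simulated in the ordinary model with $k+Z-1$ slots and no increase in latency. With $k+Z-2$ slots, not even an offline ordinary algorithm has a finite ratio against the antimonotone optimum.*

So, for $k\ge2$, the extra fetches can be worth $Z-1$ slots to an offline algorithm, yet they lower the online threshold by exactly one slot. The proof is in Section 6.

### 1.2 Prior work

For classical paging, Sleator and Tarjan [ST85] proved the tight deterministic ratio $K/(K-k+1)$. Fiat et al. [FKL+91] introduced randomized marking, and Young [You91] studied randomized paging with unequal cache sizes. We use phases and marking as in [KMRS88, FKL+91], and our count of expected faults follows [FKL+91, You91].

Atre et al. [ASWB20] formalized caching with delayed hits. The closest work to ours is [MW20]. It proves a deterministic $\Omega(kZ)$ lower bound for the ordinary model with equal caches, defines the antimonotone model, and simulates that model with $k+Z$ slots. The simulation in Theorem 4 is theirs with one slot saved, and we show that it is then optimal. The lower bounds of Theorem 2 combine their pure and bursty requests with the classical adversaries above.

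Gurushankar, Singer and Subercaseaux [GSS25] proved that LRU is $O(kZ)$-competitive with equal caches, in the ordinary model where delayed hits start no fetch. They mention the antimonotone model as a variant. Theorem 1 shows that their guarantee has no analogue there for $Z\ge3$. Theorem 4 shows that, in their model, $Z-1$ extra slots reduce the optimal ratio from $\Theta(kZ)$ to $\Theta(k)$.

Competitive bounds are also known for delayed hits with file sizes and bypassing [ZTL+22] and for distributed caches [LTC+26]. Paging with delay [GKP20, LRL26], where the algorithm chooses when to serve a request, is a different problem. We know of no earlier competitive analysis of the antimonotone model.

## 2 Preliminaries

### 2.1 The antimonotone model

Items are positive integers. A request sequence is $\sigma=(i_t)_{t=1}^T$, where $i_t=0$ denotes an idle step. We set $i_t=0$ for $t\le0$, and we omit $0$ from all sets of items. Item $x$ *returns at time $t$* if $i_{t-Z}=x$.

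A *schedule with $k$ slots* is a sequence of sets $C_t$, the cache seen by request $t$, such that
$$C_1\subseteq[k],\qquad |C_t|\le k,\qquad C_{t}\subseteq C_{t-1}\cup\{i_{t-Z}\}.$$
A request with $i_t\in C_t$ is a *hit* and costs nothing. Any other request is a *miss* and costs
$$w_t:=\min\{j\ge1: i_t\text{ returns at time }t+j\}\in\{1,\dots,Z\}.$$

This is the model of [MW20, Section 5], where $C_t$ is called $S_{t-1}$. The number $w_t$ depends only on $\sigma$. For convenience we let a schedule drop items at any time. This adds no power, since postponing each eviction until its slot is needed keeps a superset of the cache. Note that a returning item may be admitted even if its request was a hit. The impossibility in Theorem 1 depends on this feature of the model.

An algorithm is *online* if its cache at time $t$ depends only on $i_1,\dots,i_{t-1}$ and its random bits. Let $\mathsf{OPT}(\sigma)$ be the least cost of a schedule with $k$ slots. An algorithm $\mathcal A$ with $K$ slots is *$\alpha$-competitive* if
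$$\mathbb E[\mathcal A(\sigma)]\le\alpha\,\mathsf{OPT}(\sigma)+c$$
for every fixed $\sigma$, where $c$ may depend on $k,K,Z$. Our lower bounds then also hold under the definition of [MW20], which takes $c=0$. Sequences that never repeat an item show that $\alpha\ge1$.

In the upper bound proofs, $(C_t)$ is a fixed optimal schedule. The *excess* of a set of requests is the sum of $w_t$ over those of them that this schedule hits. The cost of any algorithm is at most $\mathsf{OPT}$ plus the excess of its misses.

### 2.2 Items in flight

Let $R[u,v)$ be the set of items requested at times $u,\dots,v-1$. The items *in flight* at time $t$ form the set $W_t:=R[t-Z+1,t)$. We have $|W_t|\le Z-1$, and $W_v\subseteq W_u\cup R[u,v)$ whenever $u\le v$.

**Lemma 2.1.** *For $1\le u\le v$, the cost of a schedule $(C_t)$ on the requests in $[u,v)$ is at least*
$$Z\big(|W_u\cup R[u,v)|-|W_u\cup C_u|\big).$$

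*Proof.* Take $x\in R[u,v)\setminus(W_u\cup C_u)$, and let $t$ be its first request from time $u$ on. Then $x$ is not requested in $[u-Z+1,t-1]$, so it does not return in $(u,t+Z-1]$. Hence request $t$ is a miss of cost $Z$. ∎

### 2.3 Tracking sequences and phases

Our algorithms first decide which items they would like to hold, ignoring the delay.

**Definition 2.2.** A *tracking sequence* is a sequence of sets with
$$V_1\subseteq[K],\qquad W_t\subseteq V_t,\qquad V_{t+1}\subseteq V_t\cup\{i_t\}.$$
A request with $i_t\notin V_t$ is a *fault*. An item is *pending* at time $t$ if it had a fault in $[t-Z+1,t-1]$. Let $\widetilde V_t$ be $V_t$ without its pending items. A request is *late* if $i_t\notin\widetilde V_t$, that is, if its item has a fault in $[t-Z+1,t]$.

**Lemma 2.3.** *Every tracking sequence satisfies $\widetilde V_{t+1}\subseteq\widetilde V_t\cup\{i_{t-Z+1}\}$.*

*Proof.* Let $x\in\widetilde V_{t+1}$ with $x\ne i_{t-Z+1}$. Then $x$ has no fault in $[t-Z+1,t]$. So it is not pending at time $t$. It also lies in $V_t$, since it could otherwise enter $V_{t+1}$ only through a fault at $t$. ∎

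We will cut time into *phases* $I_j=[a_j,a_{j+1})$ by rules that depend only on $\sigma$. A phase is *complete* if it was ended by the rule; only the last phase can be incomplete. We use the following notation.

- For $t\in I_j$, the *marked* items are $M_t:=W_{a_j}\cup R[a_j,t)$. Note that $W_t\subseteq M_t$.
- $P_j:=W_{a_j}\cup R[a_j,a_{j+1})$ is the final marked set of phase $j$.
- $O_j$ is the cost of the optimal schedule on the requests of phase $j$.
- $\beta_j\in\{1,\dots,Z\}$ is the largest number of requests of phase $j$ that are for one item and lie within $Z$ consecutive steps. We take $\beta_j=1$ if the phase is idle.

Lemma 2.1 gives
$$O_j\ge Z\big(|P_j|-|W_{a_j}|-k\big),\tag{1}$$
$$O_j+O_{j+1}\ge Z\big(|P_{j+1}|-|W_u\cup C_u|\big)\quad\text{for every }u\in I_j.\tag{2}$$

The next lemma shows that $\beta_j$ controls the costs of both algorithms.

**Lemma 2.4.** *Let $(V_t)$ be a tracking sequence with $M_t\subseteq V_t$ for all $t$.*

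*(a) The late requests of phase $j$ have excess at most $k\beta_jZ$.*

*(b) If phase $j+1$ exists, then $O_j+O_{j+1}\ge Z\big(|P_{j+1}|-k-Z-1+\beta_j\big)$.*

*Proof.* (a) Write $a=a_j$. Consider a late request at time $u\in I_j$ for an item $x\in C_u$, and let $t\in[u-Z+1,u]$ be a fault on $x$. If $t\ge a$, then $x\notin M_t$. If $t<a$, then $x\notin W_t$. In both cases $x$ is not requested in $[a-Z+1,u-Z]$, so it does not return in $(a,u]$. Hence $x\in C_a$, and at most $k$ items contribute to the excess.

After its first request in the phase, an item is marked and has no further fault in the phase. Its late requests in the phase therefore lie within $Z$ consecutive steps. There are at most $\beta_j$ of them, each of cost at most $Z$.

(b) By (2), it suffices to find $u\in I_j$ with $|W_u|\le Z+1-\beta_j$. If $\beta_j=1$, any $u$ works. Otherwise let $u$ be the last of the $\beta_j$ requests in the definition. Then $\beta_j-1$ of the preceding $Z-1$ steps request the same item, so $|W_u|\le Z-1-(\beta_j-2)$. ∎

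## 3 Unbounded ratio below the threshold

In this section we prove the "only if" direction of Theorem 1. We give distributions on request sequences for which $\mathsf{OPT}$ stays bounded, while the expected cost of every online algorithm tends to infinity. This rules out a finite ratio.

### 3.1 At least two slots

Let $k\ge2$ and $n:=k+Z-2$, so that $n\ge Z$. Suppose $K<n$.

**The request sequence.** We concatenate $N$ rounds of the form
$$1,2,\dots,n,\ \ 1,2,\dots,n,\ \ x,$$
where $x\in[n]$ is uniform and independent in each round. We call the request for $x$ a *probe*, and all other requests *regular*.

**The offline schedule.** Let $G_t$ be the set of items whose latest regular request before time $t$ exists and was made at time $t-Z$ or earlier. Then $G_1=\emptyset$ and $G_t\subseteq G_{t-1}\cup\{i_{t-Z}\}$. Regular requests for one item are at least $n\ge Z$ steps apart, so every regular request at a time $t>n$ has $i_t\in G_t$.

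For $t\le n$ we have $|G_t|\le n-Z=k-2$. For $t>n$, the window $[t-Z+1,t-1]$ contains at most one probe, and its regular requests are for distinct items. So $|G_t|=k$ if the window contains a probe, and $|G_t|=k-1$ otherwise.

Now consider a probe for $x$ at time $p$. The preceding $2n$ steps are regular, so $x$ is requested in $[p-Z-n+1,p-Z]$. It therefore returns at some time $v\in[p-n+1,p]$. For every $t\in[v,p]$, we have $t>n$ and the window $[t-Z+1,t-1]$ contains no probe. Thus $G_t$ leaves a slot free, and we keep $x$ there throughout $[v,p]$. These intervals are disjoint for different probes.

The resulting schedule hits every request after time $n$. Hence $\mathsf{OPT}\le nZ$ for every $N$.

**The online cost.** A probe is independent of the online cache that it meets, and this cache omits an item of $[n]$. Each probe thus misses with probability at least $1/n$, and the expected cost is at least $N/n$.

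### 3.2 One slot

Let $k=K=1$ and $Z\ge3$. Write $x^j$ for $j$ consecutive requests for $x$. We concatenate $N$ blocks, each chosen by a fair coin to be $(1^{Z-1},2)$ or $(1^{Z-1},2,2)$.

From the second block on, every request satisfies $i_t\in\{i_{t-1},i_{t-Z}\}$. Indeed, $Z$ steps before the first $2$ of a block lies the last entry of the previous block, which is $2$. And $Z$ steps before the first $1$ of a block lies the first or second entry of the previous block, which is $1$ because $Z\ge3$. So we may hold item $1$ during the first block and take $C_t=\{i_t\}$ afterwards. This gives $\mathsf{OPT}\le2Z$.

In every block but the last, the request following the first $2$ is uniform in $\{1,2\}$ given the past. An online algorithm with one slot therefore pays at least $(N-1)/2$ in expectation. This completes the "only if" direction of Theorem 1. ∎

**Remark 3.1.** The online loss can be a constant fraction of the cost of having no cache. Let $k=2$, let $Z=2m$ be even, and let $K\le Z/4$. Use rounds $(1,\dots,m,0^m,1,\dots,m,x^m)$ with $x$ uniform in $[m]$. An offline schedule keeps the returning item in one slot and $x$ in the other, and pays at most $mZ$ in total. Nothing returns during the burst $x^m$. So with probability at least $1/2$, an online algorithm misses the whole burst and pays at least $m^2/2$. Its expected cost is at least $Z/32$ per timestep.

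## 4 Tight bounds from the threshold on

In this section we prove Theorem 2. Put $s:=K-(k+Z-2)\ge0$, so that $D=s+Z$.

### 4.1 The algorithm

**Phases.** After step $t$, let $M^+:=M_t\cup\{i_t\}$. If $|M^+|\le K$, the phase continues. If $|M^+|\ge K+1$ and $s\ge1$, it ends. If $|M^+|\ge K+1$ and $s=0$, it ends exactly when one of the following holds:

- (E1) $|M^+|=K+2$;
- (E2) $|W_{t+1}|\le Z-2$;
- (E3) the phase has had $Z$ hole requests, as defined next.

Step $t$ is in *overtime* if $|M_t|=K+1$. This can happen only if $s=0$. It cannot happen at the first step of a phase, because $|W_t|\le Z-1\le K$. So at an overtime step, (E2) has just failed and $|W_t|=Z-1$. In particular, $i_{t-Z+1}$ is an item of $M_t$. We call it the *hole* at time $t$. If $i_t$ is the hole, request $t$ is a *hole request*.

Every complete phase has $K+1\le|P_j|\le K+2$.

**The cache.** Let $P_0:=[K]$. At the start of phase $j$, we choose an order on $P_{j-1}$. The deterministic algorithm uses any fixed order, and the randomized algorithm uses a uniformly random one.

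For $t\in I_j$, let $V_t$ consist of $M_t$ and the first $\max\{0,K-|M_t|\}$ items of $P_{j-1}\setminus M_t$. The cache $A_t$ is $\widetilde V_t$, with the hole removed if $t$ is in overtime.

**Feasibility.** Within a phase, marking an item shortens the selected prefix by one, unless the prefix is already empty. It also removes at most one item from $P_{j-1}\setminus M_t$. Hence $V_{t+1}\subseteq V_t\cup\{i_t\}$. If $t$ is the last step of phase $j$, then $V_{t+1}\subseteq P_j=M_t\cup\{i_t\}$. Thus $(V_t)$ is a tracking sequence.

We have $|V_t|\le K$ outside overtime and $|V_t|=K+1$ in overtime, so $|A_t|\le K$. Lemma 2.3 gives
$$A_{t+1}\subseteq\widetilde V_t\cup\{i_{t-Z+1}\}\subseteq A_t\cup\{i_{t-Z+1}\}.$$
So $(A_t)$ is a schedule with $K$ slots, and it is computed online.

Every miss is a late request or a hole request. A hole request costs $1$, because the hole returns at the next step. By (E3), hole requests cost at most $Z$ per phase.

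### 4.2 Upper bounds

**Lemma 4.1.** *If phases $j$ and $j+1$ are complete, then*
$$O_j+O_{j+1}\ \ge\ Z\max\{1,\ s+\beta_j-2\}\ \ge\ \beta_jD/3.$$

*Proof.* Lemma 2.4(b) with $|P_{j+1}|\ge K+1$ gives the bound $Z(s+\beta_j-2)$. To get the bound $Z$, we consider how phase $j$ ended.

- If $s\ge1$ or (E1) holds, then $|P_j|\ge k+Z$, and (1) gives $O_j\ge Z$.
- If $s=0$ and (E2) holds, then $|W_{a_{j+1}}|+k\le K$, and (1) gives $O_{j+1}\ge Z$.
- Suppose $s=0$ and (E3) holds. If the optimal schedule misses all $Z$ hole requests, then $O_j\ge Z$. Otherwise it hits one, at some time $u$. Then $i_u\in W_u\cap C_u$, so $|W_u\cup C_u|\le k+Z-2=K$, and (2) gives the bound.

Finally, $\max\{1,x-2\}\ge x/3$ for all $x$, and $Z(s+\beta_j)\ge\beta_j(s+Z)=\beta_jD$. ∎

**The deterministic ratio.** By Lemma 2.4(a), the misses in phase $j$ have excess at most $k\beta_jZ+Z\le(k+1)\beta_jZ$. Except for the last two phases, Lemma 4.1 bounds this by $\frac{3(k+1)Z}{D}(O_j+O_{j+1})$. Summing over the phases gives, for every choice of the orders,
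$$\mathcal A(\sigma)\le\Big(1+\frac{6(k+1)Z}{D}\Big)\mathsf{OPT}(\sigma)+2(k+1)Z^2.$$

**The randomized ratio.** If $k\le D$, then $k/D\le\log_2(1+k/D)$, and the bound above suffices. So assume $k>D$. A complete phase then lasts at least $K+1-(Z-1)\ge k>Z$ steps.

Fix $j\ge2$ such that phase $j+2$ is complete, and put
$$X_j:=\frac{O_{j-1}+O_j+O_{j+1}+O_{j+2}}Z,\qquad y:=3X_j,$$
$$m:=|P_j\setminus P_{j-1}|,\qquad \beta:=\max\{\beta_j,\beta_{j+1}\}.$$
None of these depends on the random orders. Lemma 2.1 on $I_{j-1}\cup I_j$ gives $X_j\ge(K+1+m)-(k+Z-1)\ge m$. Lemma 4.1 gives $X_j\ge1$ and $ZX_j\ge\beta D/3$. Therefore
$$y\ge m+2\qquad\text{and}\qquad y\ge\beta D/Z.$$

We first count the faults in phase $j$. At most $m$ of them are on items outside $P_{j-1}$. Consider a request at time $t$ for an item of $P_{j-1}\setminus M_t$, and let $q$ be the size of this set. The number of its items that are missing from $V_t$ is at most
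$$q-(K-|M_t|)=|P_{j-1}\cup M_t|-K\le m+2\le y.$$
Since the order is uniform, the request is a fault with probability at most $\min\{1,y/q\}\le2y/(y+q)$. Each such request decreases $q$, and $q\le K+2=k+D$. So the expected number of faults in phase $j$ is at most
$$m+\sum_{q=1}^{k+D}\frac{2y}{y+q}\ \le\ y\Big(1+2\ln\Big(1+\frac{k+D}{y}\Big)\Big).$$

The late requests caused by one such fault lie within $Z$ consecutive steps of phases $j$ and $j+1$. They cost at most $2\beta Z$. We now use $y\ge\beta D/Z$, and then the fact that $\beta\ln(1+c/\beta)$ increases with $\beta$ for $c>0$. The expected cost caused by the faults of phase $j$ is at most
$$2\beta Zy\Big(1+2\ln\Big(1+\frac{(k+D)Z}{\beta D}\Big)\Big)\ \le\ 2Z^2y\Big(1+2\ln\Big(2+\frac kD\Big)\Big).$$

The hole requests of the phase add at most $Z\le ZX_j$. We have left out the first phase and at most three final phases. Each of these has at most $K+2$ faults, and so contributes at most $(K+2)Z^2+Z$. Since $\sum_jZX_j\le4\,\mathsf{OPT}$ and $k>D$, the ratio is at most
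$$4+24Z\big(1+2\ln(2+k/D)\big)=O\big(Z\log(1+k/D)\big).$$

### 4.3 Lower bounds

Let $d:=K-k+1=D-1$. Following [MW20], we build sequences from *pure* requests $(x,0^Z)$ and *bursty* requests $(x^Z,0^Z)$. Nothing is in flight when such a block begins. A bursty request for an uncached item costs $Z(Z+1)/2$.

Both sequences consist of arbitrarily many rounds over a set $U$ of items. The offline schedule starts a round holding a $k$-set $B\subseteq U$, initially $[k]$. The round makes a pure request for each item of $U\setminus B$. It then makes bursty requests that all lie in some $k$-set $B'\subseteq U$. The offline schedule moves from $B$ to $B'$ as the pure requests return, and pays $(|U|-k)Z$ for the round.

**Deterministic algorithms.** Take $U=[K+1]$. Make $k$ bursty requests, each for an item of $U$ that is absent from the online cache at that moment. The online algorithm pays at least $kZ^2/2$ per round, and the offline schedule pays $dZ$. So $\alpha_{\rm det}\ge kZ/(2D)$.

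**Randomized algorithms.** Take $U=[k+2d]$. In each round, draw distinct items $x_1,\dots,x_k\in U$ uniformly at random. For $j=1,\dots,k$, stage $j$ makes bursty requests for $x_1,\dots,x_j$.

At the start of stage $j$, the online cache omits at least $d+1$ items of $U$. Given the past, each of them is requested in this stage with probability at least $1/(k+2d-j+1)$. If it is requested, its whole burst misses. The expected number of missed bursts in a round is therefore at least
$$(d+1)\sum_{q=2d+1}^{2d+k}\frac1q\ \ge\ (d+1)\ln\Big(1+\frac k{2d+1}\Big)\ \ge\ \frac d2\ln\Big(1+\frac kD\Big).$$
The offline schedule pays $2dZ$ per round, so $\alpha_{\rm rand}\ge\frac Z8\ln(1+k/D)$.

Both ratios are also at least $1$. This proves Theorem 2. ∎

## 5 Competing with a single slot

In this section we prove Theorem 3. Let $k=1$, $2\le K\le Z-2$ and $r:=Z-K$.

### 5.1 Counting runs

For an item $x$ and a time $t$, let $\rho(x,t)$ be the last time at most $t$ at which $x$ returns, or $1$ if there is none. Consider a request for $x$ at time $t$, and write $\rho=\rho(x,t)$. Its *episode* is the pair $(x,\rho)$. It is *$q$-stale* if at least $q$ distinct items return in $(\rho,t]$. The requests of one episode all wait for the same return, so they have distinct values of $w_t$.

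**Lemma 5.1.** *For $q\ge2$, at most $(2\,\mathsf{OPT}+1)/(q-1)$ episodes contain a $q$-stale request that the optimal schedule hits.*

*Proof.* We may take the optimal schedule to hold exactly one item at all times. Delete the idle steps from $\sigma$, and split the rest into maximal *runs* of requests for one item. Say there are $N$ runs.

Deleting one request reduces the number of runs by at most two, and there are at most $\mathsf{OPT}$ misses. So the subsequence of hits has at least $N-2\,\mathsf{OPT}$ runs. The cached item must then change at least $N-2\,\mathsf{OPT}-1$ times.

Each change admits the item returned by some request. We call the run of that request *used*. The returns of one run carry the same item and have no other return between them, so a run accounts for at most one change. Hence at most $2\,\mathsf{OPT}+1$ runs are unused.

Now take a $q$-stale hit at time $t$, in episode $(x,\rho)$. Since $x$ does not return in $(\rho,t]$, the schedule holds $x$ throughout $[\rho,t]$. The returns in $(\rho,t]$ start at the beginning of a run and meet at least $q$ runs. All of these but the last return entirely within $(\rho,t]$, so at least $q-1$ of them are unused.

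Choose one such hit in each episode that has one. The intervals $(\rho,t]$ are disjoint. For different items this holds because there is only one slot. For the same item it holds because the intervals contain no return of that item. The lemma follows. ∎

### 5.2 The upper bound when $r>Z/20$

The algorithm keeps the $K$ distinct items that returned most recently, or all returned items while there are fewer than $K$.

Suppose it misses a request that the optimal schedule hits. Either this request is $K$-stale, or its item has never returned. In the second case the item is the initially cached item $1$, and the episode is $(1,1)$. An episode costs at most $Z^2$, so Lemma 5.1 gives
$$\mathcal A(\sigma)\le\mathsf{OPT}+Z^2\Big(\frac{2\,\mathsf{OPT}+1}{K-1}+1\Big).$$
The ratio is at most $1+4Z^2/K=O(1+r^2/K)$.

### 5.3 The upper bound when $r\le Z/20$

Here the algorithm tracks up to $Z$ items, and leaves out some that will return soon.

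**Phases.** A phase ends after step $t$ if $|M^+|\ge Z+1$, or if $|M^+|\ge K+1$ and $|W_{t+1}|\le Z-2r$. As before, $M^+=M_t\cup\{i_t\}$. We use the tracking sequence $V_t:=M_t$. At every step,
$$|M_t|\le Z,\qquad\text{and}\qquad|M_t|\ge K+1\ \Longrightarrow\ |W_t|\ge Z-2r+1.\tag{3}$$
At the first step of a phase this holds because $M_t=W_t$. At later steps it holds because the phase has not ended.

**The cache.** Start with $A_1=\emptyset$. At time $t\ge2$, form the set $(A_{t-1}\cup\{i_{t-Z}\})\cap M_t$. If it has at most $K$ items, it is $A_t$.

Otherwise it has $K+1$ items. Those of them that return in $(t,t+6r]$ are the *candidates*. They are known at time $t$, since $6r\le Z-1$. We obtain $A_t$ by evicting a candidate $x$ with the smallest $\rho(x,t)$, called the *victim*.

There are at least $3r$ candidates. Indeed, by (3), at least $(Z-2r+1)-(Z-1-6r)>4r$ distinct items return in $(t,t+6r]$. They all lie in $W_t\subseteq M_t$, and fewer than $r$ items of $M_t$ lie outside our set of $K+1$ items.

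By Lemma 2.3 and induction on $t$, every item of $\widetilde V_t\setminus A_t$ is a victim that has not returned since its eviction. So every miss is either a late request or a request for such a victim. A miss of the second kind costs at most $6r$.

**Late requests.** Suppose that phase $j+2$ is complete. We claim that
$$O_j+O_{j+1}+O_{j+2}\ge Z\max\{1,\beta_j-1\}\ge\beta_jZ/2.$$
If $|P_{j+1}|\ge Z+1$, then (1) gives $O_{j+1}\ge Z$, and Lemma 2.4(b) gives $O_j+O_{j+1}\ge Z(\beta_j-1)$. Otherwise $|W_{a_{j+2}}|\le Z-2r$. Then (1) gives $O_{j+2}\ge Zr$, and Lemma 2.4(b) gives $O_j+O_{j+1}\ge Z(\beta_j-r-1)$. This proves the claim.

By Lemma 2.4(a), the late requests have total excess at most $6\,\mathsf{OPT}+3Z^2$.

**Good victims.** Let $q:=\lceil Z/2\rceil$. We call a victim $x$ evicted at time $t$ *good* if at least $q$ distinct items return in $(\rho(x,t),t]$, and *bad* otherwise.

A request for a good victim before its next return is $q$-stale. Within one episode, such requests cost at most $1+2+\dots+6r\le21r^2$. Since $q-1\ge Z/4$, Lemma 5.1 bounds their total excess by $84r^2(2\,\mathsf{OPT}+1)/Z$.

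**Bad victims.** Let $x$ be a bad victim evicted at time $t$, and put $v:=t-Z+6r+1\le t$. By (3) we have $t>Z-2r$, so $v\ge1$. The set $W_v$ consists of the items that return during the $Z-1$ steps of $(v,t+6r]$. We claim that $|W_v|\le Z-1-3r$.

- If $\rho(x,t)>v$, then every candidate returns both in $(v,t]$ and in $(t,t+6r]$. The claim follows because there are at least $3r$ candidates.
- If $\rho(x,t)\le v$, then fewer than $q$ distinct items return in $(v,t]$. So $|W_v|\le Z/2+6r\le Z-1-3r$.

Since $|W_t|\ge Z-2r+1$, Lemma 2.1 shows that the optimal schedule pays at least $rZ$ in $[v,t)$.

A request for $x$ before its next return occurs at a time $u\in[t,t+6r)$, and then $[v,t)\subseteq[u-Z,u)$. Its cost is at most $6r$, which is at most $6/Z$ times the optimal cost in $[u-Z,u)$. Summing over $u$, the requests for bad victims cost at most $6\,\mathsf{OPT}$.

**The total.** Adding the three bounds to $\mathsf{OPT}$ gives a ratio of at most $13+168r^2/Z=O(1+r^2/K)$.

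### 5.4 The lower bound

If $r\le3$, the bound $\alpha_{\rm det}\ge1$ suffices. Otherwise let $m:=K+1$ and $b:=r-2\ge r/2$, so that $m+b=Z-1$. We repeat rounds of the form
$$1,\dots,m,\ 0^b,\ 1,\dots,m,\ x^b.$$

Number the steps of a round from $1$. The burst $x^b$ starts at step $Z+m$, and we choose $x\in[m]$ to be absent from the online cache at that step. Nothing returns during the remaining steps of the burst. So all $b$ requests miss and wait for the same return, at a total cost of at least $b^2/2$.

The offline schedule admits $x$ at step $Z+x\le Z+m$ and hits the whole burst. Apart from the first $m$ requests of the sequence, every other request repeats the one made $Z-1$ steps earlier, and so costs at most $1$. Hence $N$ rounds cost at most $2mN+mZ$ offline, and
$$\alpha_{\rm det}\ge\frac{b^2}{4m}\ge\frac{r^2}{32K}.$$
This proves Theorem 3. Theorems 2 and 3 together give the "if" direction of Theorem 1. ∎

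## 6 Ordinary delayed hits

In this section we prove Theorem 4. In the ordinary model a hit starts no fetch. In [MW20] every miss starts one, while in [GSS25] a miss starts one only if no fetch for its item is outstanding.

Under both conventions, the fetches are a subset of those made in the antimonotone model. An ordinary schedule is therefore also an antimonotone schedule, of no greater cost. In particular, $\mathsf{OPT}$ is at most the ordinary optimum.

**Lemma 6.1.** *Let $(V_t)$ be a tracking sequence with $|V_t|\le K$. There is an ordinary algorithm with $K$ slots that misses only late requests, and pays at most $w_u$ for a miss at time $u$. It is online if $(V_t)$ is computed online.*

*Proof.* Start with the cache $[K]$. When a fetch returns an uncached item of $V_t$ at time $t$, admit it and evict an item outside $V_t$. Such an item exists because $|V_t|\le K$. Make no other changes. A cached item then stays cached for as long as it stays tracked.

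Consider a request for $x$ at time $u$. If $x$ has no fault up to time $u$, it has been tracked and cached from the start, and the request hits. Otherwise let $t\le u$ be its last fault, so that $x$ is tracked throughout $(t,u]$. If $x$ is cached at time $t$, the request again hits.

If $x$ is not cached at time $t$, then request $t$ is a miss with $x\notin W_t$. Under either convention it starts a fetch, which returns at time $t+Z$. If $u\ge t+Z$, request $u$ hits. If $u<t+Z$, it is late and waits $t+Z-u=w_u$ steps. ∎

**Competitive ratios.** For $K\ge k+Z-1$, the algorithms of Section 4.1 have no overtime. They keep $|V_t|\le K$ and miss exactly the late requests. Lemma 6.1 carries their upper bounds to the ordinary model.

The lower bounds of Section 4.3 apply unchanged, because their offline schedules admit items only through isolated misses. This proves part 1.

**The simulation.** Given an antimonotone schedule $(C_t)$ with $k$ slots, put $V_t:=C_t\cup W_t$. This is a tracking sequence with $|V_t|\le k+Z-1$. After a fault on $x$ at time $t$, the item $x$ lies outside $C_t$ and does not return before time $t+Z$. So $(C_t)$ misses every late request, and Lemma 6.1 gives the simulation.

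**Optimality of the simulation.** Cycle through $n:=k+Z-1$ items. In the antimonotone model, hold the items whose latest request exists and is at least $Z$ steps old. There are at most $k$ of them, and every request after the first pass hits.

An ordinary algorithm with fewer than $n$ slots misses at least once in every $Z+n$ consecutive steps. Otherwise no fetch would return during the last $n$ of these steps, and its cache would have to contain all $n$ items. Its cost therefore grows without bound, while $\mathsf{OPT}\le nZ$. This proves Theorem 4. ∎

## References

[ASWB20] N. Atre, J. Sherry, W. Wang, D. S. Berger. Caching with delayed hits. *SIGCOMM*, 2020.

[FKL+91] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, N. E. Young. Competitive paging algorithms. *Journal of Algorithms* 12, 1991.

[GKP20] A. Gupta, A. Kumar, D. Panigrahi. Caching with time windows and delays. arXiv:2006.09665, 2020.

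[GSS25] K. Gurushankar, N. G. Singer, B. Subercaseaux. Latency guarantees for caching with delayed hits. arXiv:2501.16535, 2025.

[KMRS88] A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.

[LRL26] T. Lu, R. Ren, S. Liu. Paging with per-replacement maximum delay. arXiv:2608.25290, 2026.

[LTC+26] K. Liu, X. Tang, L. Chen, G. Quan, X. Q. Pham. Distributed caching with delayed hits. *INFOCOM*, 2026.

[MW20] P. Manohar, J. Williams. Lower bounds for caching with delayed hits. arXiv:2006.00376, 2020.

[ST85] D. D. Sleator, R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28, 1985.

[You91] N. E. Young. On-line caching as cache size varies. *SODA*, 1991.

[ZTL+22] C. Zhang, H. Tan, G. Li, Z. Han, S. H.-C. Jiang, X.-Y. Li. Online file caching in latency-sensitive systems with delayed hits and bypassing. *INFOCOM*, 2022.
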